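\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\xs}{x^\star}
\newcommand{\tH}{\widetilde H}
\newcommand{\tB}{\widetilde B}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Overrelaxed Row-Action Methods Solve Least-Squares Problems\\ in Polylogarithmically Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The damped ART method of Andersen and Hansen has both a proximal
parameter and a relaxation parameter. We ask whether the second can
achieve anything that the first cannot, when the parameters and the
row order are chosen in advance and the data are inconsistent. We show
that without overrelaxation, the best worst-case distance to the
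least-squares solution after $K$ steps is exactly of order $K^{-2}$.
In contrast, there is a schedule with relaxation parameters in $(0,2)$
that reaches accuracy $\epsilon$ on every system with $m$ rows in
$O(\log^{2m^2}(1/\epsilon))$ steps. This schedule depends only on the
row norms, all of its steps are nonexpansive, and the iteration uses
neither averaging nor auxiliary vectors.

\bigskip
\noindent
\textbf{Keywords}\quad Kaczmarz's method, incremental proximal methods,
overrelaxation, least squares
\end{abstract}

\section{Introduction}

Measurement noise makes the linear systems of tomographic imaging
inconsistent, and they are therefore commonly replaced by the problem
\begin{equation}\label{e-ls}
  \mbox{minimize}\quad \tfrac12\|Ax-b\|_2^2,\qquad A\in\reals^{m\times n}.
\end{equation}
Kaczmarz's method, or ART, treats one equation at a time and stores
only the current iterate. With a fixed relaxation parameter it
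approaches a limit cycle, which in general misses the solution of
\eqref{e-ls}. The classical remedy is strong underrelaxation
\cite{CEG}.

Andersen and Hansen \cite{AH} placed ART in a larger family by adding a
relaxation parameter $\rho\in(0,2)$ to the incremental proximal methods
of Bertsekas \cite{Ber}, which already have a step size $t$. In several
of their experiments $\rho>1$ works best. Their error bound does not
explain this, since up to a constant it depends only on the product
$\rho t$. This raises a question: \emph{if the step sizes and the row
order are chosen as well as possible, is the relaxation parameter
redundant?}

To our knowledge, the rates that have been obtained for \eqref{e-ls} by
scheduling the relaxation are low powers of the number of steps $K$.
The root-mean-square error is $O(K^{-1/2})$ with random rows
\cite{MM,Whi}, and the error is $O(K^{-1})$ with cyclic control
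\cite{GOP}. Symmetric sweeps reduce the bias further \cite{RLP}; Shaw
and Whalley \cite{SW} relate them to Strang splitting and, using
momentum, obtain a bias of second order in the step size. Extended and
variance-reduced Kaczmarz methods converge linearly, but they maintain
additional vectors \cite{ZF,XQH}. Reflections, which are the extreme
case of overrelaxation, have been combined with averaging of the
iterates by Steinerberger \cite{Ste} and Shao \cite{Sh1,Sh2}. For
inconsistent data, these analyses leave a nonvanishing error term or
lead to a modified problem.

We answer the question in two parts. (i) Without overrelaxation, no
choice of step sizes and row order improves on the rate $K^{-2}$, and
this rate is attained. (ii) With overrelaxation, a single predetermined
schedule attains the error $C\exp(-cK^{1/(2m^2)})$ at predetermined
stopping indices. Overrelaxation thus reduces the number of steps from
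order $\epsilon^{-1/2}$ to a power of $\log(1/\epsilon)$.

Section~\ref{s-frame} describes the framework. Section~\ref{s-under}
determines the optimal rate without overrelaxation and gives a simple
cycle with reflections that exceeds it. Section~\ref{s-over} contains
the main construction, and Section~\ref{s-concl} discusses its
limitations. The lower bound is proved in the appendix.

\textit{Notation.} The rows $a_i^T$ of $A$ are nonzero, and $m\ge2$. We
put $u_i=a_i/\|a_i\|_2$ and $\pi_i=\|a_i\|_2^2/\|A\|_F^2$. The range of
$A^T$ is $V$, and $\xs$ is the solution of \eqref{e-ls} that lies in
$x_0+V$. We regard $H=\sum_i\pi_iu_iu_i^T$ as an operator on $V$, and we
denote its smallest eigenvalue by $\kappa$, so that
$0\prec\kappa I\preceq H\preceq I$.

\section{The Algorithmic Framework}\label{s-frame}

\subsection{Damped ART and Schedules}

A relaxed proximal step for $\frac12(a_i^Tx-b_i)^2$ is the damped ART
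step of \cite{AH},
\begin{equation}\label{e-art}
  x_{k+1}=x_k-\omega_k\frac{a_{i_k}^Tx_k-b_{i_k}}{\|a_{i_k}\|_2^2}\,a_{i_k},
  \qquad
  \omega_k=\rho_k\,\frac{t_k\|a_{i_k}\|_2^2}{1+t_k\|a_{i_k}\|_2^2}.
\end{equation}
We call the sequence of pairs $(i_k,\omega_k)$ a \emph{schedule}. By
varying $t_k$, the unrelaxed method ($\rho_k=1$) realizes every
$\omega_k\in(0,1)$, and $\rho_k<1$ adds nothing. Overrelaxation adds
exactly the range $[1,2)$. The limiting value $\omega_k=2$ gives a
reflection, and every step with $\omega_k\in[0,2]$ is nonexpansive.

\subsection{Homogeneous Coordinates}

We identify $x\in\xs+V$ with $(x-\xs,1)\in V\times\reals$, and we refer
to vectors with last coordinate~$1$ as \emph{points}. The solution is
the point $o=(0,1)$. Let $\beta_i=(b_i-a_i^T\xs)/\|a_i\|_2$, and define
\[
  P_i(v,s)=\bigl((u_i^Tv-s\beta_i)u_i,\,0\bigr),\qquad R_i=I-2P_i .
\]
Then $P_i^2=P_i$, the step \eqref{e-art} is the linear map
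$I-\omega_kP_{i_k}$, and
\[
  R_i(v,s)=(L_iv+2s\beta_iu_i,\,s),\qquad L_i=I-2u_iu_i^T .
\]
For an operator $B$ on $V$ we write $\tB(v,s)=(Bv,0)$. The normal
equations state that
\begin{equation}\label{e-normal}
  \textstyle\sum_i\pi_i\beta_iu_i=0,\qquad\text{and hence}\qquad
  \sum_i\pi_iP_i=\tH .
\end{equation}

\section{The Optimal Rate Without Overrelaxation}\label{s-under}

\subsection{A Lower Bound}

The following bound holds even if the designer of the schedule knows
the entire system, except for the labels of three equations.

\begin{proposition}\label{p-lower}
For every $m\ge3$ there are a system with $m$ rows of unit norm, a
starting point $x_0$, and a constant $c>0$ with the following property.
Apply any schedule of length $K\ge1$ with $\omega_k\in[0,1]$ to the
three systems obtained by permuting the first three equations
cyclically. Then the final iterates satisfy
\[
  \sum_{\sigma=0}^2\|x_K^\sigma-\xs\|_2\ \ge\ \frac{c}{K^2}.
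\]
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{a-lower}.
\end{proof}

\begin{remark}
Taking expectations extends the bound to random schedules drawn
independently of the labeling. The exponent agrees with the
Sheng--Suzuki barrier \cite{She,Suz}, by which splitting methods with
positive coefficients have order at most two. That barrier concerns the
expansion of a fixed cycle for small steps, and the lower bounds for
arbitrary permutations in \cite{RLP,CLY} concern gradient steps of
constant size. Here the schedule may be aperiodic, depend on $K$, and
contain full projections.
\end{remark}

\subsection{Symmetric Sweeps}

Part (a) of the next result shows that Proposition~\ref{p-lower} is
sharp; it is a routine application of Strang splitting \cite{Str}. Part
(b) gives a first indication of what reflections can do. It cancels a
double commutator, as in the force-gradient integrators of Chin
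\cite{Chi}, but it does so by means of ART steps.

\begin{proposition}\label{p-sweep}
There are schedules, depending only on $\pi$ and $\kappa$, whose error
after $\ell$ cycles is
\begin{itemize}
\item[\rm(a)] $O(\ell^{-2})$, with $2m$ steps per cycle and $\omega_k\in(0,1)$;
\item[\rm(b)] $O(\ell^{-4})$, with $O(m^4)$ steps per cycle and $\omega_k\in(0,2]$.
\end{itemize}
\end{proposition}
\begin{proof}
It suffices to find a cycle whose matrix is
$\exp(-\varphi(\tau)\tH)+O(\tau^{p+1})$ with $\varphi(\tau)\ge\tau$, for
$p=2$ and for $p=4$. Indeed, if cycle $\ell$ uses
$\tau=(p+1)\kappa^{-1}\log(1+1/\ell)$, then the errors $e_\ell$ satisfy
\[
  (\ell+1)^{p+1}e_\ell\le(1+C\ell^{-p-1})\,\ell^{p+1}e_{\ell-1}+C,
\]
and therefore $e_\ell=O(\ell^{-p})$.

(a) Let $X_i=-\tau\pi_iP_i$. Then $e^{X_i/2}$ is a step with
$\omega=1-e^{-\tau\pi_i/2}$. By \eqref{e-normal} and the symmetric
Baker--Campbell--Hausdorff formula, the sweep
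$S(\tau)=e^{X_1/2}\cdots e^{X_m/2}e^{X_m/2}\cdots e^{X_1/2}$ satisfies
\begin{equation}\label{e-bch}
  \log S(\tau)=-\tau\tH+\sum_i\Bigl(\tfrac1{12}[Y_i,[Y_i,X_i]]
  -\tfrac1{24}[X_i,[X_i,Y_i]]\Bigr)+O(\tau^5),
\end{equation}
where $Y_i=\sum_{j>i}X_j$. This gives $p=2$.

(b) Carath\'eodory's theorem, applied to the uniform distribution,
gives $O(m^3)$ row orders with probabilities $\lambda_l$ under which
each member of any pair or triple of rows is equally likely to come
first. Average the cubic term of \eqref{e-bch} over these orders. The
terms with three distinct indices cancel by antisymmetry, and what
remains is
\[
  \tfrac1{48}\sum_{i,j}[X_i,[X_i,X_j]]
  =-\tfrac{\tau^3}{96}\sum_i\pi_i^2\bigl(\tH-R_i\tH R_i\bigr).
\]
Now perform one sweep in each order, with parameter
$\lambda_l^{1/3}\tau$. Then apply $R_iS(\pi_i^2\tau^3/96)R_i$ for each
$i$, and finally repeat all these steps in reverse order. The logarithm
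of this cycle is odd in $\tau$. The linear terms of its factors commute,
so their cubic terms add, and the terms $R_i\tH R_i$ cancel. This gives
$p=4$, with
$\varphi(\tau)=2\tau\sum_l\lambda_l^{1/3}+\tau^3\sum_i\pi_i^2/48$.
\end{proof}

\section{ART with Overrelaxation}\label{s-over}

We now state the main result.

\begin{proposition}\label{p-main}
Given $m$ and $\pi$, there are a schedule with $\omega_k\in(0,2)$ and
indices $K_1<K_2<\cdots$, with $K_D\le C_mD^{2m^2}$, such that for every
$n$, every system with these weights $\pi_i$, and every $x_0$,
\[
  \|x_{K_D}-\xs\|_2\le Ce^{-cD},\qquad D=1,2,\ldots.
\]
Here $C_m$ depends only on $m$, and $C,c>0$ depend only on $A$, $b$,
and $x_0$.
\end{proposition}

\begin{remark}
No information about the rank, the conditioning, or the noise is used.
Moreover, for given $\omega_k$ the step \eqref{e-art} is invariant under
scaling of the equations. Hence the schedule for $\pi_i=1/m$, which
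depends on $m$ alone, finds a point that minimizes the sum of the
squared distances to any $m$ hyperplanes, in any dimension.
\end{remark}

The idea is as follows. Small steps, conjugated by long sequences of
reflections, act on average as a contraction towards $\xs$ whose linear
part commutes with every $L_i$. Further conjugation moves the center of
this contraction and leaves its linear part unchanged. We build the
schedule backwards in time. We track the point that the later steps
will map to $\xs$, and we place the center at this point, so that it
hardly moves. The point itself is unknown, but it is a \emph{known}
linear combination of reflected images of $\xs$.

Averaging a generator over a group is the principle behind dynamical
decoupling \cite{VKL}, and Bouland and Ozols \cite{BO} use such
averaging to replace unavailable inverses. In our setting the
representation of the group is unknown to the schedule, and the
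averaging is only approximate.

\subsection{Formal Combinations of Reflections}

Fix an integer $D\ge1$, and let $q=m(m-1)/2$. In this section, the
constants in $O(\cdot)$ depend only on $m$. A quantity is
\emph{negligible} if its norm is at most $Ce^{-cD}$, where $C,c>0$ depend
only on the system. This property is preserved under multiplication by
a polynomial in $D$.

Let $W$ be the group generated by symbols $r_1,\ldots,r_m$ subject only
to $r_i^2=1$, and let $|w|$ be the length of the reduced word $w$. By an
\emph{element} we mean a finite sum $f=\sum_wf(w)\,w$ in the real group
algebra of $W$. Its \emph{mass} $\sum_wf(w)$ is multiplicative, and its
norm
\[
  \|f\|_D=\sum_w|f(w)|\,e^{|w|/D}
\]
is submultiplicative. A \emph{distribution} is an element of mass $1$
with nonnegative coefficients. We put $p_i=(1-r_i)/2$ and
$h=\sum_i\pi_ip_i$; these elements have mass $0$.

Each system defines an algebra homomorphism $f\mapsto\hat f$ through
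$\hat r_i=R_i$. Thus $\hat p_i=P_i$ and $\hat h=\tH$, and $\hat fo$ is a
point whenever $f$ has mass $1$. A word $w$ acts on points as an
isometry that moves $o$ by at most $2|w|\max_i|\beta_i|$. Consequently,
with $C$ depending on the system,
\begin{equation}\label{e-size}
  \|\hat w\|_2\le C(1+|w|),\qquad \|\hat f\|_2\le CD\|f\|_D .
\end{equation}
All elements constructed below depend only on $m$, $\pi$, and $D$.

\begin{lemma}\label{l-compress}
Let $\chi$ be a distribution on words of length at most $d$, where
$d\ge1$. There is a distribution $\chi'$ on $O(d^q)$ of these words such
that $\|\chi'\|_D=\|\chi\|_D$ and, for every system,
\[
  \hat\chi'=\hat\chi,\qquad
  \sum_w\chi'(w)\,\hat w\tH\hat w^{-1}=\sum_w\chi(w)\,\hat w\tH\hat w^{-1}.
\]
\end{lemma}
\begin{proof}
Let $G_{ij}=u_i^Tu_j$ and $E_{ij}(v,s)=((u_j^Tv-s\beta_j)u_i,0)$. Then
\[
  P_{i_1}\cdots P_{i_k}=G_{i_1i_2}\cdots G_{i_{k-1}i_k}E_{i_1i_k}.
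\]
Hence $\hat w-I$ and $\hat w\tH\hat w^{-1}$ are linear combinations of
the $E_{ij}$, with coefficients that are polynomials of degree at most
$2d$ in the $q$ numbers $G_{ij}$, $i<j$. These polynomials depend only
on $w$ and $\pi$. Collect their coefficients, together with $e^{|w|/D}$,
in a vector of dimension $O(d^q)$, and apply Carath\'eodory's theorem to
the $\chi$-average of these vectors.
\end{proof}

The element $(1-h)^D=(\frac12+\frac12\sum_i\pi_ir_i)^D$ is a
distribution on words of length at most $D$. Let $\theta$ be the
distribution obtained from it by Lemma~\ref{l-compress}, let
$N=O(D^q)$ be the size of its support, and define
\[
  z=\sum_w\theta(w)\,whw^{-1},\qquad \delta=\frac1{10N},\qquad
  \Pi(v,s)=(0,s).
\]

\begin{lemma}\label{l-mix}
For each system there is an operator $B$ on $V$, independent of $D$,
such that $\hat\theta-\Pi$ and $\hat z-\tB$ are negligible, and
\begin{equation}\label{e-center}
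  \hat w\tB\hat w^{-1}y=\tB(y-\hat wo)
  \qquad\text{for all words $w$ and points $y$.}
\end{equation}
\end{lemma}
\begin{proof}
Since $\hat\theta=(I-\tH)^D$, we have
$\|\hat\theta-\Pi\|_2\le(1-\kappa)^D$. Next, $\hat z=Z_D$, where $Z_0=\tH$
and $Z_{j+1}=\frac12Z_j+\frac12\sum_i\pi_iR_iZ_jR_i$. Writing
$Z_j(v,s)=(B_jv+sc_j,0)$, we find
\[
  B_{j+1}=\sum_i\pi_i\,\frac{B_j+L_iB_jL_i}{2},\qquad
  c_{j+1}=(I-H)c_j+\sum_i\pi_i\beta_iL_iB_ju_i .
\]
The first recursion applies a convex combination, with positive
weights, of orthogonal projections for the Frobenius inner product.
Therefore $B_j$ converges geometrically to a common fixed point $B$ of
these projections, which commutes with every $L_i$. By
\eqref{e-normal},
\[
  \textstyle\sum_i\pi_i\beta_iL_iBu_i=-B\sum_i\pi_i\beta_iu_i=0,
\]
so $c_j\to0$ geometrically. Finally, \eqref{e-center} holds because $B$
commutes with the linear part of the isometry $\hat w$.
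\end{proof}

\subsection{Placing the Center}

Forward steps can only form convex combinations of centers. The next
lemma shows that small negative coefficients can be imitated.

\begin{lemma}\label{l-center}
Let $\nu$ have mass $1$, and let $\|\nu-1\|_D\le\delta$. There is a
distribution $\chi$ on $O(D^{2q})$ words of length at most $D^2$ such
that $\|\chi\|_D\le2$ and, for every system, $(\hat\chi-\hat\nu)o$ is
negligible, uniformly in $\nu$.
\end{lemma}
\begin{proof}
Choose $w_0$ with $\theta(w_0)\ge1/N$, and put $\psi=\theta w_0^{-1}$.
Then $\psi(1)\ge1/N$ and $\|\psi\|_D\le e^2$. Moreover,
$\hat\psi-\Pi=(\hat\theta-\Pi)\hat w_0^{-1}$ is negligible. Let
$\nu^-(w)=\max\{-\nu(w),0\}$, and let $\alpha$ be the mass of $\nu^-$, so
that $\alpha\le\|\nu^-\|_D\le\delta$. Define
\[
  \chi_0=\nu+N(\psi\nu^--\alpha1).
\]
This element has mass $1$. Its coefficient at $w\ne1$ is at least
$\nu(w)+N\psi(1)\nu^-(w)\ge0$, and its coefficient at $1$ is at least
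$1-\delta-N\delta>0$. Hence it is a distribution, and
\[
  \|\chi_0\|_D\le(1-N\alpha)+\delta+Ne^2\delta\le2 .
\]
Since $\Pi\,\widehat{\nu^-}o=\alpha o$, the vector
$(\hat\chi_0-\hat\nu)o=N(\hat\psi-\Pi)\widehat{\nu^-}o$ is negligible.

Now move the mass of all words longer than $D^2$ to the word $1$. This
does not increase the norm, and it changes $\hat\chi_0o$ by at most
$C\sum_{|w|>D^2}|w|\chi_0(w)\le2CD^2e^{-D}$. It remains to apply
Lemma~\ref{l-compress} with $d=D^2$.
\end{proof}

\subsection{Backward Construction of the Schedule}

The key estimate is that we can gain a contraction of order $\tau$ while
changing the formal description of the tracked point by only order
$\tau^2$.

\begin{lemma}\label{l-round}
There is an absolute constant $C_0\ge1$ with the following property. Let
$\nu$ be as in Lemma~\ref{l-center}, and let $0<\tau\le1/C_0$. Then there
are an element $\nu_+$ of mass $1$ with
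\[
  \|\nu_+-\nu\|_D\le C_0\tau^2
\]
and a schedule of $O(D^{3q+1})$ steps with $\omega_k\in(0,2]$ whose
matrix $F$ satisfies, for every system:
\begin{itemize}
\item[\rm(i)] $F\hat\nu_+o-\hat\nu o$ is negligible, uniformly in $\nu$ and $\tau$;
\item[\rm(ii)] if $\tau\le\kappa/2$, then
  $\|Fy-Fy'\|_2\le(1+\kappa\tau/2)^{-1}\|y-y'\|_2$ for all points $y,y'$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The steps.} With the factors in any fixed order, let
\[
  g(s)=\prod_{w:\,\theta(w)>0}\ \prod_{i=1}^m
  w\bigl(1+s\,\theta(w)\pi_i\,p_i\bigr)w^{-1}=1+sz+\gamma(s).
\]
Here $\|wp_iw^{-1}\|_D\le e^3$. Hence $\|z\|_D\le e^3$, and
$\|\gamma(s)\|_D\le e^6s^2$ for $0\le s\le e^{-3}$. Both $z$ and
$\gamma(s)$ have mass $0$. Take $\chi$ from Lemma~\ref{l-center}, let
$w_1,\ldots,w_M$ be its support, and put
\[
  s_l=\tau\chi(w_l),\qquad Q_l=\hat w_l\,\hat g(s_l)\,\hat w_l^{-1},\qquad
  F=Q_1^{-1}\cdots Q_M^{-1}.
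\]
Since $(I+tP_i)^{-1}=I-\frac{t}{1+t}P_i$, each $Q_l^{-1}$ is a product of
at most $2D^2+mN(2D+1)$ steps, each of which is a reflection or has
$\omega\in(0,1)$. As $M=O(D^{2q})$, the total is $O(D^{3q+1})$.

\emph{The new element.} Let $\nu_0=\nu$, and define
\begin{align}
  \nu_l&=\nu_{l-1}+s_lz(\nu_{l-1}-w_l)+w_l\gamma(s_l)w_l^{-1}\nu_{l-1},
  \qquad l=1,\ldots,M,\label{e-rec}\\
  \nu_+&=\nu_M-\tau z(\nu-\chi).\notag
\end{align}
All these elements have mass $1$. The numbers $\bar s_l=s_l\|w_l\|_D$ sum
to $\tau\|\chi\|_D\le2\tau$. If $\|\nu_{l-1}\|_D\le2$, then the last two
terms of \eqref{e-rec} have norms at most $3e^3\bar s_l$ and
$2e^6\bar s_l^2$. For $\tau$ below an absolute constant, induction
therefore gives
\[
  \|\nu_l-\nu\|_D\le6e^3\tau+8e^6\tau^2\le\tfrac12,\qquad \|\nu_l\|_D\le2 .
\]
Because $\sum_ls_l(\nu-w_l)=\tau(\nu-\chi)$, we have
\[
  \nu_+-\nu=\sum_ls_lz(\nu_{l-1}-\nu)+\sum_lw_l\gamma(s_l)w_l^{-1}\nu_{l-1},
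\]
and both sums are bounded in norm by an absolute constant times
$\tau^2$.

\emph{Proof of (i).} The points $y_l=\hat\nu_lo$ satisfy
\[
  Q_ly_{l-1}-y_l
  =s_l\bigl(\hat w_l\hat z\hat w_l^{-1}y_{l-1}-\hat z(y_{l-1}-\hat w_lo)\bigr).
\]
By \eqref{e-center}, the right-hand side vanishes when $\hat z$ is
replaced by $\tB$. It is therefore negligible, by Lemma~\ref{l-mix},
\eqref{e-size}, and $|w_l|\le D^2$. The maps $Q_l^{-1}$ are nonexpansive
on points, so
\[
  \|Fy_M-y_0\|_2\le\sum_l\|Q_ly_{l-1}-y_l\|_2
\]
is negligible. By Lemma~\ref{l-center}, so is
$\hat\nu_+o-y_M=\tau\hat z(\hat\chi-\hat\nu)o$, and (i) follows.

\emph{Proof of (ii).} On $V\times\{0\}$, the map $F^{-1}$ is a product of
factors $I+tP$, where each $P$ is an orthogonal projector and the
numbers $t>0$ sum to $\tau$. The first-order term of this product is
$\tau$ times a convex combination of orthogonal conjugates of $H$, and
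hence it is $\succeq\kappa\tau I$. The higher-order terms have total norm
at most $e^\tau-1-\tau\le\tau^2$. The smallest singular value of the
product is thus at least $1+\kappa\tau-\tau^2\ge1+\kappa\tau/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p-main}]
Let $\tau=\delta/(2C_0D)$ and $J=\lceil D/\tau\rceil=O(D^{q+2})$. Starting
from $\nu^0=1$, apply Lemma~\ref{l-round} repeatedly to obtain
$\nu^{j+1}=(\nu^j)_+$ and matrices $F_j$ for $0\le j<J$. This is
permitted, because
\[
  \|\nu^j-1\|_D\le jC_0\tau^2\le2DC_0\tau=\delta\qquad(j\le J).
\]
Stage $D$ of the schedule is $T_D=F_0F_1\cdots F_{J-1}$, in which $F_0$ is
applied last. It has $O(D^{4q+3})$ steps.

Fix a system. By (i) and nonexpansiveness, $T_D\hat\nu^Jo-o$ is
negligible. For all large $D$ we have $\tau\le\kappa/2$, and then (ii)
shows that $T_D$ has Lipschitz constant at most
$(1+\kappa\tau/2)^{-J}\le e^{-\kappa D/4}$ on points. Since
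$\|\hat\nu^Jo\|_2\le CD$, it follows that, for all large $D$ and all
points $y$,
\begin{equation}\label{e-stage}
  \|T_Dy-o\|_2\le Ce^{-cD}\,(1+\|y-o\|_2).
\end{equation}

Next, replace every $\omega_k=2$ in stage $D$ by $2-e^{-D}$. Along the
unmodified trajectory, the distance to $o$ grows by at most
$2\max_i|\beta_i|$ per step. Each replacement therefore introduces an
error of at most $e^{-D}(\|y-o\|_2+CD^{4q+3})$, and the later steps do
not amplify it. Thus \eqref{e-stage} remains true with other constants.

Finally, run the stages $D=1,2,\ldots$ in succession, and let $K_D$ be the
index at which stage $D$ ends. Then $K_D=O(D^{4q+4})$, and
$4q+4\le2m^2$. By \eqref{e-stage}, the errors $\|x_{K_D}-\xs\|_2$ are
bounded, and a second application of \eqref{e-stage} gives the result.
\end{proof}

\section{Conclusions}\label{s-concl}

The relaxation parameter of damped ART is not redundant. Schedules that
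never step across a hyperplane need order $\epsilon^{-1/2}$ steps in the
worst case, whereas schedules with parameters in $(0,2)$ need only
polylogarithmically many. Reflections make no progress by themselves,
but they allow the bias of the small steps to be cancelled.

Proposition~\ref{p-main} describes what the iteration can do in
principle, and it does not provide a practical reconstruction method.
The exponent grows quadratically with $m$, we have not bounded the cost
of precomputing the schedule, and the guarantee holds only at the
indices $K_D$. We do not know whether the exponent can be made
independent of $m$. Our parameters also approach $2$, and the optimal
rate under a fixed bound $\rho_k\le\bar\rho$ with $1<\bar\rho<2$ remains
open.

\appendix
\section{Proof of Proposition~\ref{p-lower}}\label{a-lower}

The notation in this appendix is independent of that in
Section~\ref{s-over}. It suffices to treat $m=3$ and $n=2$, since we may
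append copies of an equation that sets a third unknown to zero. Number
the rows modulo~$3$, and for a small angle $\alpha>0$ let
\[
  a_0=(1,0),\quad a_1=(\cos\alpha,\sin\alpha),\quad
  a_2=(\cos\alpha,-\sin\alpha),\quad b=(2\cos\alpha,-1,-1).
\]
Then $A^Tb=0$, so $\xs=0$. Put $\varepsilon=\frac23\sin^2\alpha$. Until
$\varepsilon$ is fixed, the constants in $O(\cdot)$ are absolute.

By continuity we may assume that $\omega_k<1$. A step with row $j$ is
then the flow of $x'=(b_j-a_j^Tx)a_j$ for a time $-\log(1-\omega_k)$. A
schedule thus becomes a piecewise constant index $i(t)$ on an interval
$[0,T]$, with at most $K$ pieces. Write
\[
  x=\bigl(2\xi\cos\alpha,\ -\tfrac{2}{\sqrt3}\eta\sin\alpha\bigr),
\]
and start from $(\xi,\eta)=(0,1)$. With $C_j=\cos(2\pi j/3)$ and
$S_j=\sin(2\pi j/3)$, the flow of row $j$ is
\begin{equation}\label{e-flow}
\begin{aligned}
  \xi'&=C_j-\xi+\varepsilon\bigl((1-C_j)\xi+S_j\eta\bigr),\\
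  \eta'&=-2S_j\xi'=S_j(1+2\xi)+O\bigl(\varepsilon(|\xi|+|\eta|)\bigr).
\end{aligned}
\end{equation}

\emph{An invariant region.} The residual $b_j-a_j^Tx$ is a positive
multiple of $\lambda_j(\eta)-\xi$, where
\[
  \lambda_0=1,\qquad
  \lambda_j(\eta)=\frac{-1/2+\varepsilon S_j\eta}{1-3\varepsilon/2}
  \quad(j=1,2).
\]
Initially, some residual is nonnegative and some residual is
nonpositive. This remains true. Indeed, if the active residual is
nonnegative, then it stays so, and all residuals are nonincreasing
because $a_j^Ta_k>0$ for all $j,k$. The other case is symmetric. Hence
\begin{equation}\label{e-region}
  \min_j\lambda_j(\eta)\le\xi\le\max_j\lambda_j(\eta).
\end{equation}
If $\varepsilon\eta\ge2$, then $\lambda_1>\lambda_0>\lambda_2$. In this
case \eqref{e-region} gives $\xi'\ge0$ for row $1$ and $\xi'\le0$ for row
$2$, so $\eta'\le0$ for every row. Together with the symmetric argument,
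this shows that $\varepsilon|\eta|\le2$ throughout, and hence that
$\xi=O(1)$.

\emph{The three labelings.} System $\sigma$ uses row $i(t)+\sigma$ at
time $t$. Let $\zeta=e^{2\pi\mathrm i/3}$ and $u=\zeta^{i(t)}$, so that
$C_j+\mathrm iS_j=u\zeta^\sigma$ for this row. The three states can be
written uniquely as
\[
  \xi^\sigma=\mu+\re(z\zeta^\sigma),\qquad
  \eta^\sigma=\nu+\im\bigl((z+d)\zeta^\sigma\bigr),
\]
where $X=(\mu,\nu,z,d)\in\reals^2\times\mathbb C^2$. Let $|X|$ denote the
Euclidean norm. We insert these expressions in \eqref{e-flow} and use
the identity
\[
  2\im(u\zeta^\sigma)\re(z\zeta^\sigma)
  =\im(u\bar z)-\im(\bar u\bar z\zeta^\sigma).
\]
This yields the exact equation
\begin{equation}\label{e-mu}
  \mu'=-(1-\varepsilon)\mu+\tfrac\varepsilon2\re(\bar ud)
\end{equation}
and, up to errors $O(\varepsilon|X|)$,
\begin{equation}\label{e-rest}
  z'=u-z,\qquad d'=z-\bar u\bar z+2\mu u,\qquad \nu'=\im(u\bar z).
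\end{equation}
We have $z=\frac23\sum_\sigma\xi^\sigma\zeta^{-\sigma}=O(1)$. If the
three numbers $\xi^\sigma$ lie in an interval of length $\Lambda$, then
$|z|\le2\Lambda/3$, as one sees by checking the vertices of a cube. By
\eqref{e-region} we may take
$\Lambda=\frac32+O(\varepsilon+\varepsilon|X|)$. Since
$|z|^2=O(|X|)$, we obtain
\begin{equation}\label{e-cubic}
  |z|^3\le|z|^2+O(\varepsilon|X|^2).
\end{equation}

\emph{A barrier function.} Define
\[
  \Phi=-\frac{2\mu}{\varepsilon}+\re(z\bar d)+\frac13\re z^3
  +\frac{|d|^2+\nu^2}{180}-10\mu^2,
\]
and write $\mathcal Lf=f'+(1-\varepsilon)f$. By \eqref{e-mu},
$\mathcal L(-2\mu/\varepsilon)=-\re(\bar ud)$. By \eqref{e-mu} and
\eqref{e-rest}, the following relations hold up to errors
$O(\varepsilon|X|^2)$:
\begin{align*}
  \mathcal L\re(z\bar d)&=\re(\bar ud)+|z|^2-\re(uz^2)+2\mu\re(\bar uz),\\
  \mathcal L\bigl(\tfrac13\re z^3\bigr)&=\re(uz^2)-\tfrac23\re z^3,\\
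  \mathcal L|d|^2&\ge|d|^2-4|d|(|z|+|\mu|)\ge\tfrac12|d|^2-16|z|^2-16\mu^2,\\
  \mathcal L\nu^2&\ge\nu^2-2|\nu||z|\ge\tfrac12\nu^2-2|z|^2,\\
  \mathcal L(-\mu^2)&=\mu^2 .
\end{align*}
In $\mathcal L\Phi$, the terms $\re(\bar ud)$ and $\re(uz^2)$ cancel.
Using \eqref{e-cubic} and $2|\mu||z|\le|z|^2/9+9\mu^2$, we get
\[
  \mathcal L\Phi\ge\Bigl(\frac13-\frac19-\frac1{10}\Bigr)|z|^2
  +\Bigl(1-\frac{16}{180}\Bigr)\mu^2+\frac{|d|^2+\nu^2}{360}
  -O(\varepsilon|X|^2).
\]
Now fix $\varepsilon$ so small that $\mathcal L\Phi\ge|X|^2/400$ for every
schedule. Initially $X=(0,1,0,0)$ and $\Phi=1/180$, and therefore
\begin{equation}\label{e-gron}
  \Phi(T)\ge\frac{e^{-T}}{180}+\frac1{400}\int_0^Te^{-(T-t)}|X(t)|^2\,dt .
\end{equation}

\emph{Counting the pieces.} If $T\le1$, then $\Phi(T)\ge1/(180e)$.
Otherwise, divide $[T-1,T]$ into at most $K$ intervals on which $u$ is
constant, and let $\mathcal I$ be one of them, of length $\tau$. Since
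$z'=u+O(|X|)$, every $t$ in the first half of $\mathcal I$ satisfies
\[
  \frac\tau2\le|z(t)|+|z(t+\tau/2)|+C\int_{\mathcal I}|X| .
\]
Integration over these $t$ gives $\int_{\mathcal I}|X|\ge c_1\tau^2$ for
a constant $c_1>0$. The lengths $\tau$ sum to $1$, so two applications
of the Cauchy--Schwarz inequality give
\[
  \int_{T-1}^T|X|\ge\frac{c_1}K,\qquad
  \int_{T-1}^T|X|^2\ge\frac{c_1^2}{K^2}.
\]
In both cases, \eqref{e-gron} yields $\Phi(T)\ge c_2K^{-2}$ with
$c_2>0$. Finally, $\Phi$ is a polynomial that vanishes at $X=0$, and $X$
stays in a bounded set that does not depend on the schedule. Hence
\[
  c_2K^{-2}\le\Phi(T)\le C|X(T)|\le C'\sum_\sigma\|x_K^\sigma\|_2 ,
\]
which completes the proof. \qed

\end{document}
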